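# Minimax Regret of Jointly Private Reinforcement Learning with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization under $(\varepsilon,\delta)$-joint differential privacy (JDP) in tabular Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The best existing bound pays an additive privacy cost proportional to $S^2A/\varepsilon$. We propose two polynomial-time algorithms, HideQ-Advantage and HideV-Incumbent, which exploit the fact that JDP does not reveal a user's own actions. For $\delta>0$, the first has the optimal leading term $\tilde O(\sqrt{H^3SAK})$ and a privacy cost proportional to $S\sqrt A/\varepsilon$. The second attains the minimax regret for all $S,A,K$ and $\varepsilon\le1$, up to logarithms and powers of $H$, under both approximate and pure JDP.

## 1 Introduction

When reinforcement learning (RL) personalizes a service, each episode is an interaction with one person. Joint differential privacy [11] requires that the actions given to everyone else reveal little about that person.

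Without privacy, the minimax regret in tabular episodic MDPs is $\tilde\Theta(\sqrt{H^3SAK})$ for large $K$ [6, 15]. Vietri et al. [14] gave the first JDP algorithm, and Chowdhury and Zhou [5] improved its leading term. Qiao and Wang [13] then obtained $\tilde O(\sqrt{H^3SAK}+H^3S^2A/\varepsilon)$.

The factor $A/\varepsilon$ was thought necessary because of a lower bound stated in [14]. However, recent work on bandits [17] shows that this bound does not hold uniformly in $\varepsilon$ and $A$: hiding a user's own action helps to protect her. This leaves two questions.

> *What is the smallest additive cost of JDP that is compatible with the optimal leading term?*
>
> *What is the minimax regret under JDP as a function of $S$, $A$, $K$ and $\varepsilon$?*

Three difficulties separate MDPs from bandits. First, a hidden action determines the user's later states, so it affects which other statistics she enters. Second, an optimistic learner tries actions one at a time, which hides nothing. Third, playing an action lowers the optimistic values of its successors, so privately selected actions can keep becoming obsolete.

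**Summary of Our Contributions.** Let $A_\delta=\sqrt A$ if $\delta>0$ and $A_\delta=A$ if $\delta=0$, and define
$$\Phi=\sqrt{SAK}+\frac S\varepsilon+\Big(SAK\min\Big\{K,\frac{SA_\delta}{\varepsilon}\Big\}\Big)^{1/3}.$$

(i) **Additive Privacy Cost.** HideQ-Advantage keeps the optimal leading term and reduces $S^2A/\varepsilon$ to $SA_\delta/\varepsilon$. This dependence is optimal.

(ii) **Minimax Regret.** HideV-Incumbent has regret $\tilde O(H^4\Phi)$. For $\delta\le\varepsilon/\sqrt A$, every JDP algorithm has worst-case regret $\Omega(H\min\{K,\Phi\})$.

(iii) **Technical Novelty.** We show that the protection from hidden actions survives along a trajectory. We also bound the number of private updates by the estimation error itself, which makes this number essentially independent of $A$.

The powers of $H$ in our privacy terms are larger than in [13], and we do not claim that they are optimal.

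**Table 1: Comparison of JDP algorithms, omitting logarithms.**

| Algorithm (Reference) | Privacy | Regret |
|---|---|---|
| Private-UCB-VI [5] | $\delta=0$ | $\sqrt{H^4SAK}+H^3S^2A/\varepsilon$ |
| DP-UCBVI [13] | $\delta=0$ | $\sqrt{H^3SAK}+H^3S^2A/\varepsilon$ |
| HideQ-Advantage (**this work**) | $\delta\ge0$ | $\sqrt{H^3SAK}+H^4SA+H^5SA_\delta/\varepsilon$ |
| HideV-Incumbent (**this work**) | $\delta\ge0$ | $H^4\Phi$ |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** There are $K$ episodes, where $K$ is known. Each starts in an arbitrary state and lasts $H$ steps. Taking action $a$ in state $s$ at step $h$ produces a reward $r\in[0,1]$ and a next state $s'$, whose joint law depends only on $(s,a,h)$. When this triple is clear, we write $\bar r=\mathbb E r$ and $Pf=\mathbb Ef(s')$.

**Value Functions and Regret.** The optimal values satisfy $Q_h^\star=\bar r+PV^\star_{h+1}$, $V_h^\star=\max_aQ^\star_h$ and $V^\star_{H+1}=0$. The regret is
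$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big).$$

### 2.2 The Joint Differential Privacy Framework

Following [14], a *user* specifies an initial state, and a reward and next state after every possible sequence of actions.

**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-JDP if, for any two user sequences that differ only in user $k$, every event $E$ determined by the actions given to the other users satisfies $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$.

Throughout, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, and $\lesssim$ hides an absolute constant. Put
$$\iota=\Big\lceil C\log\frac{2SAHK}{\varepsilon\delta}\Big\rceil,\qquad J=64\iota^4,\qquad \rho=CHJ\iota,\qquad \Gamma=\frac{4\iota^2\rho}{\varepsilon},$$
omitting $\delta$ from $\iota$ when $\delta=0$. The notation $\tilde O$ hides powers of $\iota$.

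## 3 Algorithm Design

### 3.1 Algorithm Details

**Public Board.** Both algorithms act through a public board that changes only between episodes. For each pair $(s,h)$, the board gives probabilities $(q_a)$ with $\sum_aq_a\le1$ and a default action. Using a fresh private coin, a visitor receives action $a$ with probability $q_a$. We call this a *probe* of $a$. Otherwise she receives the default action.

The board also holds nonincreasing estimates $V_h(s)$, initially $H-h+1$, with $V_{H+1}=0$.

**Releases.** Data reach the board only through releases. Each release belongs to one pair $(s,h)$ and covers a set of past episodes determined by the board. Each covered visit contributes a number in $[-1,1]$, determined by that visit and the board during its episode.

Let $\bar q$ be a public upper bound on $q$ over the covered episodes, and let $x=\sum_a\bar q_a$. There are three kinds of release.

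- A *sum* publishes the total contribution plus $\mathrm{Lap}(\rho/\varepsilon)$.
- A *table* publishes, for each $a$, the total contribution of the probes of $a$ plus independent $\mathrm{Lap}(\sigma_a)$ noise, where
$$\sigma_a=\rho\Big(1+\frac{u_a}\varepsilon\Big),\qquad u_a=\begin{cases}\sqrt{x\bar q_a},&\delta>0,\\ x,&\delta=0.\end{cases}\tag{1}$$
- A *draw* publishes an element of a public list, giving action $a$ weight $e^{-Z_a/\lambda}$. The score $Z_a$ depends only on the probes of $a$ and changes by at most $1$ when one is removed. We require $\lambda\ge\rho(1+\max_a\bar q_a/\varepsilon)$. The list may contain a symbol $\bot$ of fixed weight.

Note that $\sum_au_a\le xA_\delta$. Except for visit counts, our contributions lie in $[-3H,3H]$. For them, the noise scales and the lower bound on $\lambda$ are multiplied by $3H$.

**Counters.** A *counter* maintains a noisy running total by releasing a sum or table for every dyadic block of episodes since its start [4, 7]. Each episode belongs to at most $\iota$ blocks, and each running total uses at most $\iota$ blocks. Every pair $(s,h)$ has a counter $\tilde N$ for its number $N$ of visits.

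**Algorithm 1: HideQ-Advantage at $(s,h)$.** Set
$$\eta=\min\Big\{\frac c{H^3},\sqrt{\frac{SA}{HK}}\Big\},\qquad\Lambda=CH^3\iota\Gamma A_\delta,\qquad e_j=\Big(1+\frac1H\Big)^j.$$
Initialize $Q(a)=H-h+1$ and $m=0$. The algorithm proceeds in rounds, each with a set $B$ of active actions.

The rounds in which a given action is active are numbered $j=0,1,\dots$. Those with $iH\le j<(i+1)H$ form its *epoch* $i$, and $E_i$ is the sum of their $e_j$. The action's reference $R_0$ is the initial $V_{h+1}$. For $i\ge1$, its reference $R_i$ is a copy of $V_{h+1}$ taken when epoch $i-1$ ends.

Each round has four steps.

1. Put $w=\Lambda/(m+A)$. If $\max_aQ(a)\le V_h(s)-w$, set $V_h(s)\leftarrow\max_aQ(a)$. Then let $B=\{a:Q(a)>V_h(s)-w\}$.

2. Let $j(a)$ be the current round number of $a$. Put $n=\sum_{a\in B}e_{j(a)}$, and set $q_a=e_{j(a)}/n$ on $B$ and $q_a=0$ elsewhere. Run until $\tilde N$ has grown by at least $n$, and add $n$ to $m$.

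3. For a probe of an action $a$ that is in round $j$ and epoch $i$, define
$$X=r+R_i(s')-Q(a),\qquad Y=V_{h+1}(s')-R_{i-1}(s'),$$
with $Y=0$ if $i=0$. Release the tables of $X+\eta X^2$ and $Y+H\eta Y^2$, with $\bar q=q$. Denote the entries of $a$ by $\tilde X_j$ and $\tilde Y_j$, and put $b_j=3H\iota\sigma_a+Hq_a\Gamma$.

4. For each active action, let $Q_j$ be its estimate during this round. If $i\ge1$, set $Q(a)\leftarrow\max\{0,\min\{Q_j,U_j\}\}$, where
$$U_j=\hat\mu_{i-1}+\frac{\tilde Y_j+b_j+\iota/(H\eta)}{e_j}.$$
If epoch $i$ ends, set
$$\hat\mu_i=\frac1{E_i}\Big(\frac\iota\eta+\sum_{j\in\text{epoch }i}(e_jQ_j+\tilde X_j+b_j)\Big).$$

**Algorithm 2: HideV-Incumbent at $(s,h)$.** Let $T=K/S$ and $g=\Phi/S$. If $g>T$, play a fixed policy. Otherwise set
$$\Delta=\frac gT,\quad x=\frac{AT}{2g^2},\quad\lambda=72H\rho\Big(\frac1\Delta+\frac x{A\varepsilon}\Big),\quad L=\frac{\iota^2\lambda A}x,\quad\Lambda=CHJL.$$
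Then $\Delta\le1$ and $x\le1/2$. Take $\bar q_a=x/A$, and put $\Gamma'=3H\iota^2\sigma_a$ and $\hat N=\max\{1,\tilde N+\Gamma\}$. The algorithm repeats the following *trial*.

1. Fix $w=\Delta\lceil\Lambda/(\Delta\hat N)\rceil$ and $\theta=\max\{0,V_h(s)-w\}$. The *shortfall* of a visit is $z=\theta-\Delta-r-V_{h+1}(s')$. Start with all actions in $B$ and with an arbitrary default action, called the *incumbent*.

2. Use $q_a=x/A$ on $B$ and $q_a=0$ elsewhere. Keep a table counter for the shortfalls of this trial's probes. Remove $a$ from $B$ when its noisy total exceeds $\lambda+\Gamma'$.

3. During an incumbent's *tenure*, keep a counter for $z-\Delta$ over the visits that are not probes. End the tenure when this counter exceeds $L$.

4. After each of the first $J$ tenures, draw the next incumbent from $B\cup\{\bot\}$. The score $Z_a\ge0$ is the largest total shortfall of the probes of $a$ over an interval of episodes within the trial. The weight of $\bot$ is $e^{-\iota}$.

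5. If $\bot$ is drawn, set $V_h(s)\leftarrow\theta$ and end the trial. Also end it when $\hat N$ has doubled or $J+1$ tenures have finished.

### 3.2 Intuition behind the Algorithm Design

**Hidden Probes.** An observer does not know which table entry a user affected. For $\delta>0$, noise of order $\sqrt{q_a}/\varepsilon$ is therefore enough, and its total over the actions is only $\sqrt A/\varepsilon$.

**Decreases Pay for Updates.** Both algorithms lower $V_h(s)$ only in steps of order at least $\Lambda/N$. Such a step shows that the previous $N$ visits had total estimation error of order at least $\Lambda$. This lets the usual error recursion absorb the cost of updating.

**Rare Probes.** When $K$ is small, there is no time to publish which actions are good. Publishing one good action is much cheaper, so Algorithm 2 mostly plays an incumbent. The history of value updates has a short description, and so it cannot single out many randomly drawn incumbents.

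## 4 Theoretical Guarantees

### 4.1 Privacy Guarantee

**Theorem 4.1.** *Both algorithms are $(\varepsilon,\delta)$-JDP.*

### 4.2 Worst-Case Guarantees

**Theorem 4.2.** *HideQ-Advantage satisfies*
$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{H^3SAK}+H^4SA+\frac{H^5SA_\delta}{\varepsilon}\Big).$$

For $\delta>0$, the leading term dominates once $K\ge H^5SA+H^7S/\varepsilon^2$. The privacy part of this burn-in cost does not depend on $A$. The corresponding requirement for the bound in [13] is $K\ge H^3S^3A/\varepsilon^2$.

**Theorem 4.3.** *HideV-Incumbent satisfies $\mathrm{Regret}(K)\le\min\{HK,\tilde O(H^4\Phi)\}$.*

### 4.3 Lower Bound

**Theorem 4.4.** *Let $S,A,H\ge2$ and $\delta\le\varepsilon/\sqrt A$. For every $(\varepsilon,\delta)$-JDP algorithm, there is an instance with $\mathrm{Regret}(K)\ge cH\min\{K,\Phi\}$.*

Thus the minimax regret is $\min\{K,\Phi\}$ up to logarithms and powers of $H$.

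The additive term in Theorem 4.2 is also necessary. Suppose that regret $\beta\sqrt{SAK}+f$ is achievable for every $K$, where $\beta\ge1$ and $\varepsilon\le c\beta^{-6}A_\delta/A$. Take $K$ to be a small constant multiple of $SA_\delta^2/(\beta^6A\varepsilon^2)$. Then $K\ge SA_\delta/\varepsilon\ge SA$, and the lower bound exceeds $2\beta\sqrt{SAK}$. Hence $f\gtrsim SA_\delta/(\beta^2\varepsilon)$.

## 5 Conclusion

We determined how the minimax regret of tabular RL under JDP depends on $S$, $A$, $K$ and $\varepsilon$. The additive cost of privacy scales as $S\sqrt A/\varepsilon$ under approximate JDP and as $SA/\varepsilon$ under pure JDP. The optimal powers of $H$ in the privacy terms remain open.

---

**Organization of the appendix.** Appendix A discusses earlier work. Appendix B collects the tools shared by the regret proofs. Appendices C–F prove Theorems 4.1–4.4 in order.

## A Related Work

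**Private RL and Bandits.** The algorithms in [5, 13, 14] privatize transition counts and act greedily. The closest work to ours is [17]. It identifies the benefit of hiding a user's own arm, determines the minimax JDP regret of bandits, and also treats private contexts.

Our hard instances are contextual bandits, and our lower-bound proof uses the idea from [17] of omitting the changed user's own pull. We include that proof for completeness and claim no priority for it. Our contribution is the upper bounds for MDPs.

**Privacy Tools.** The public board comes from [9], and the draw is the exponential mechanism [12]. Amplification by hidden random assignment appears in [3]. Redrawing an expert after it accumulates loss is the strategy of [1] against oblivious adversaries. Lemma F.1 uses the fingerprinting argument [8].

**Model-Free RL.** The error recursion follows [10]. Geometric stages and the reference-advantage decomposition come from [16]. Our union bound over update histories resembles the profile argument of [15].

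## B Key Lemmas and Probability Events

**Lemma B.1.** *Let $(X_k)$ be adapted with $|X_k|\le1/(2\eta)$, and let $\mathbb E_k$ condition on the past. On a fixed interval of indices, each of the following fails with probability at most $2e^{-\iota}$:*

- *(a) $\sum\mathbb E_kX_k\le\sum(X_k+\eta X_k^2)+\iota/\eta$;*
- *(b) $\sum(X_k+\eta X_k^2)\le\sum\mathbb E_k(X_k+4\eta X_k^2)+\iota/\eta$;*
- *(c) $|\sum(X_k-\mathbb E_kX_k)|\le\eta\sum\mathbb E_kX_k^2+\iota/\eta$.*

*Proof.* For $|y|\le1/2$, we have $e^{-y-y^2}\le1-y$, $e^{y+y^2}\le1+y+4y^2$ and $e^{\pm y}\le1\pm y+y^2$. With $y=\eta X_k$, each inequality gives an exponential supermartingale. Apply Markov's inequality. ∎

**The good event.** Let $\mathcal E$ be the event on which the following hold.

- Every Laplace variable is at most $\iota$ times its scale in absolute value.
- Lemma B.1 holds on all intervals of episodes, for all the sequences to which we apply it below. Each sequence is set to zero in episodes without the relevant visit or probe.
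- For Algorithm 2, $\bot$ is never drawn while some listed action has weight at least $1/e$, and inequality (9) below holds.

A union bound gives $\mathbb P(\mathcal E^c)\le(HK)^{-4}$. The random terms in our final pathwise inequalities are $O(H^2K)$, so $\mathcal E^c$ changes their expectations by $O(1)$. On $\mathcal E$, we always have $|\tilde N-N|\le\Gamma/4$.

Let $V_h^k$ be the estimate in episode $k$, and define
$$D_h=\sum_k(V_h^k-V_h^\star)(s_h^k),\qquad G_h=\sum_k\mathbb E\big[V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\,\big|\,\text{board},s_h^k\big].$$
Then $D_{H+1}=0$ and $\mathrm{Regret}(K)=\sum_h\mathbb EG_h$.

**Lemma B.2.** *Suppose that on $\mathcal E$ we always have $V_h\ge V_h^\star$ for all $h$.*

- *(a) If every decrease of $V_h(s)$ has size at least $\Lambda/(4N)$, where $N$ is the current visit count, then on $\mathcal E$ the number $M_h$ of decreases at step $h$ is at most $4D_h/\Lambda$.*
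- *(b) If $(1-\frac1{2H})\mathbb ED_h+\mathbb EG_h\le(1+\frac3H)\mathbb ED_{h+1}+\beta_h$ with $\beta_h\ge0$ for all $h$, then $\mathrm{Regret}(K)\lesssim1+\sum_h\beta_h$.*

*Proof.* For (a), the error at a visit is at least the sum of all later decreases at that pair. Each decrease therefore contributes at least $\Lambda/4$ to $D_h$.

For (b), multiply the $h$-th inequality by $\big((1+\frac3H)/(1-\frac1{2H})\big)^{h-1}\in[1,e^4]$, sum over $h$, and use $\mathbb ED_1\ge-1$. ∎

## C Proof of the Privacy Guarantee (Theorem 4.1)

Fix $k$ and all other users. The *transcript* consists of all releases, together with the actions and probe indicators of the other users. Let $\mathbb P_u$ be its law when user $k$ is $u$. Let $\mathbb P_0$ be its law when her visits are omitted from every release.

Condition on the transcript before episode $k$, which has the same law in all cases. Let $\omega$ record the actions and probe indicators of user $k$. Its law $p$ is determined by $u$ and the board. Let $\pi_{s,h}$ be the probability that she visits $(s,h)$. Then $\sum_s\pi_{s,h}=1$, and she probes $a$ there with probability $\pi_{s,h}q_a$.

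Given $\omega$, only the releases that cover episode $k$ have different conditional laws than under $\mathbb P_0$. List them in time order, and let $\xi_j(\omega)$ be the ratio of conditional densities for the $j$-th. The likelihood ratio $\Xi_u=d\mathbb P_u/d\mathbb P_0$ satisfies
$$\Xi_u=\sum_\omega p(\omega)\prod_j\xi_j(\omega)=1+\sum_jd_j,\qquad d_j=\sum_\omega p(\omega)\big(\xi_j(\omega)-1\big)\prod_{i<j}\xi_i(\omega).$$

We have $|\log\xi_j|\le1/\rho$, and $\xi_j(\omega)=1$ unless $\omega$ visits the pair to which the release belongs. Each pair has at most $J+3\iota\le2J$ releases covering episode $k$. Hence every partial product is at most $e^{2JH/\rho}\le e$, and so is $\Xi_u$.

Now fix a release belonging to $(s,h)$, rescaled to unit contributions.

**Sum.** Here $|\log\xi_j|\le\varepsilon/\rho$, so $|d_j|\lesssim\pi_{s,h}\varepsilon/\rho$.

**Draw.** Let $\hat a$ be the outcome and $(v_a)$ its conditional law under $\mathbb P_0$. If $\omega$ probes $a$, then for some $|t|\le1/\lambda$,
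$$\xi_j=\frac{e^{t\mathbb I[\hat a=a]}}{1+v_a(e^t-1)},\qquad\text{so}\qquad|\xi_j-1|\lesssim\frac{\mathbb I[\hat a=a]+v_a}\lambda.$$
Summing over $a$ gives $|d_j|\lesssim\pi_{s,h}\max_a\bar q_a/\lambda\le\pi_{s,h}\varepsilon/\rho$.

**Table.** Split $d_j$ according to the probed action. Given the earlier transcript, the term for $a$ is a function of the $a$-th noise variable alone. Under $\mathbb P_0$ these terms are independent, have mean zero, and are bounded by $C\pi_{s,h}\bar q_a/\sigma_a$.

- If $\delta=0$, then (1) gives $\sum_a\bar q_a/\sigma_a\le\varepsilon/\rho$. Hence $|d_j|\lesssim\pi_{s,h}\varepsilon/\rho$ always.
- If $\delta>0$, then (1) gives $\sum_a(\bar q_a/\sigma_a)^2\le(\varepsilon/\rho)^2$. By Hoeffding's inequality, $|d_j|\lesssim\pi_{s,h}\varepsilon\sqrt\iota/\rho$ except with probability $2e^{-\iota}$.

Summing over at most $2JSH$ releases gives
$$|\Xi_u-1|\le CJH\varepsilon\sqrt\iota/\rho\le\varepsilon/3$$
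outside an event of $\mathbb P_0$-probability at most $\delta/6$. For two users $u,u'$, it follows that $\Xi_u\le e^\varepsilon\Xi_{u'}$ outside an event of $\mathbb P_0$-probability at most $\delta/3$. Since $\Xi_u\le e$, we obtain $\mathbb P_u(E)\le e^\varepsilon\mathbb P_{u'}(E)+\delta$ for every event $E$. ∎

## D Proof of the Regret of HideQ-Advantage (Theorem 4.2)

Work on $\mathcal E$. A completed round of nominal length $n$ has $\nu$ visits with $|\nu-n|\le\Gamma$. An unfinished round has $\nu\le n+\Gamma$. Completed rounds thus have $n\le K+\Gamma$, so each action has $O(H\iota)$ rounds and $O(\iota)$ epochs.

Fix $(s,a,h)$. Let $q_j$ be the probe probability of $a$ in its $j$-th round, and $\nu_j$ the number of visits to $(s,h)$ in that round. For a completed round, $b_j$ bounds the table noise plus the error of replacing $q_j\nu_j$ by $e_j$ in front of a number in $[-H,H]$.

### D.1 Optimism

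Put $\mu_i=\bar r+PR_i$ and $\psi_i=P(R_i-V^\star_{h+1})$. For a completed round $j$ in epoch $i+1$,
$$U_j-Q_h^\star(s,a)=(\hat\mu_i-\mu_i)+\frac{\alpha_j}{e_j},\qquad\alpha_j=\tilde Y_j+b_j+\frac\iota{H\eta}+e_j\psi_i.\tag{2}$$

At a visit in a round $j$ of epoch $i$, the contribution $X$ for action $a$ has conditional mean $q_j(\mu_i-Q_j)$. Lemma B.1(a) gives $\hat\mu_i\ge\mu_i$.

Suppose inductively that all earlier value estimates are optimistic. At a visit in a round $j$ of epoch $i+1$, the contribution $Y$ then has conditional mean $q_jP(V^k_{h+1}-R_i)\ge-q_j\psi_i$. Lemma B.1(a) with parameter $H\eta$ gives $\alpha_j\ge0$.

Both terms in (2) are therefore nonnegative. By induction, $Q\ge Q^\star$ and $V\ge V^\star$ at all times.

### D.2 Estimation Error

Let $\mathbb V$ be the variance of $r+V^\star_{h+1}(s')$. For a probe in epoch $i$, write
$$X=\big(r+V^\star_{h+1}(s')-Q^\star\big)+\big((R_i-V^\star_{h+1})(s')-(Q_j-Q^\star)\big).$$
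This gives $\mathbb EX^2\le2\mathbb V+2H(\psi_i+Q_j-Q^\star)$. For a probe in epoch $i+1$, the ordering $V^\star_{h+1}\le V^k_{h+1}\le R_i$ gives $\mathbb EY^2\le H\psi_i$. Lemma B.1(b) now yields
$$E_i(\hat\mu_i-\mu_i)\le\sum_{j\in\text{epoch }i}\Big(8\eta q_j\nu_j\big(\mathbb V+H\psi_i+H(Q_j-Q^\star)\big)+2b_j\Big)+\frac{2\iota}\eta,\tag{3}$$
$$\alpha_j\le\sum_{\text{visits }k\text{ in round }j}q_jP(V^k_{h+1}-V^\star_{h+1})+4\eta H^2q_j\nu_j\psi_i+2b_j+\frac{2\iota}{H\eta}.\tag{4}$$

Define $F_h$, $D_h'$ and $W_h$ by summing $q_a(Q-Q^\star)$, $q_aP(V^k_{h+1}-V^\star_{h+1})$ and $q_a\mathbb V$, respectively, over all actions and all visits at step $h$. Then $\mathbb ED'_h=\mathbb ED_{h+1}$. Let $\mathcal B_h$ be the sum of all $b_j$ at step $h$, including those of unfinished rounds.

For $i\ge1$, we have $R_i\le V^k_{h+1}$ throughout epoch $i-1$, and $E_i+E_{i+1}\lesssim E_{i-1}$. Also $(E_0+E_1)\psi_0\lesssim H^2$. Hence
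$$\sum_{s,a}\sum_i\psi_i\sum_{j\in\text{epochs }i,\,i+1}q_j\nu_j\lesssim D'_h+\mathcal B_h+SAH^2.\tag{5}$$

Next, $F_h\le\sum_{s,a,j}e_j(Q_j-Q^\star)+\mathcal B_h$. The rounds $j\le H$ contribute $O(SAH^2)$. For the others, use $Q_{j+1}\le U_j$, $e_{j+1}=(1+1/H)e_j$ and (2). The terms in (2) are nonnegative, so we may sum over all completed rounds and epochs:
$$F_h\le\Big(1+\frac1H\Big)\sum_{s,a,j}\alpha_j+4\sum_{s,a,i}E_i(\hat\mu_i-\mu_i)+\mathcal B_h+CSAH^2.$$

Substitute (3)–(5). This produces the terms $C\eta H^2D'_h$ and $C\eta HF_h$, which are at most $D'_h/(4H)$ and $F_h/(4H)$ because $\eta\le c/H^3$. Rearranging gives
$$F_h\le\Big(1+\frac3H\Big)D'_h+C\Big(\eta W_h+\frac{SA\iota^2}\eta+\mathcal B_h\Big).\tag{6}$$

### D.3 Number of Rounds

The first round activates every action, so $m\ge A$ afterwards. A decrease of $V_h(s)$ has size at least $w=\Lambda/(m+A)$ and at most $H$. It therefore requires $m\ge\Lambda/(2H)\ge2\Gamma$. At that time $N\ge m-\Gamma\ge(m+A)/4$, so Lemma B.2(a) applies.

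Between two decreases, the active sets are nonempty and nested, because $Q$ and $w$ are nonincreasing. Some action is thus active in all these rounds, so there are $O(H\iota)$ of them. The number $\mathcal R_h$ of rounds at step $h$ satisfies
$$\mathcal R_h\lesssim H\iota(S+D_h/\Lambda).$$

By (1), the $b_j$ of one round sum to at most $3H\iota\rho|B|+2H\Gamma A_\delta$. Consequently,
$$\mathcal B_h\le\tilde O(H^3SA)+2H\Gamma A_\delta\mathcal R_h.$$

Every active action has $V_h(s)-Q(a)\le\min\{w,H\}$. Moreover, $e_j=1+\sum_{l<j}e_l/H$ implies $n\le m+A$. The sum of $nw$ over the rounds of one pair is therefore $O(\Lambda\iota)$, and
$$D_h+G_h\le F_h+CS\Lambda\iota+H\Gamma\mathcal R_h.$$

Combine these bounds with (6). By the choice of $\Lambda$, the terms containing $\mathcal R_h$ total at most $S\Lambda+D_h/(2H)$. Since $1/\eta\ge H^3$, Lemma B.2(b) gives
$$\mathrm{Regret}(K)\le C\eta\sum_h\mathbb EW_h+\tilde O\Big(\frac{HSA}\eta+HS\Lambda\Big).\tag{7}$$

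Within one episode, the martingale differences $r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(s_h,a_h)$ sum to $\sum_hr_h-V_1^\star(s_1)$ plus the sum of the action gaps. That last sum lies in $[0,H^2]$. Taking second moments gives
$$\sum_h\mathbb EW_h\le2H^2\big(K+\mathrm{Regret}(K)\big).$$
Insert this in (7), absorb the regret term, and substitute $\eta$ and $\Lambda=\tilde O(H^4A_\delta/\varepsilon)$. ∎

## E Proof of the Regret of HideV-Incumbent (Theorem 4.3)

The bound $HK$ is immediate, so assume $g\le T$ and work on $\mathcal E$. Within a trial, let
$$\zeta_k(a)=\theta-\Delta-\bar r-PV^k_{h+1}$$
be the expected shortfall of $a$. It is nondecreasing in $k$.

Apply Lemma B.1(c) with parameter $\Delta/(72H^2)$, either to $z$ on the probes of one action or to $z-\Delta$ on the visits that are not probes. If $p_k$ is the probability that visit $k$ contributes, then on every interval
$$\big|\text{total}-\text{sum of conditional means}\big|\le\frac\Delta8\sum_kp_k+\lambda.\tag{8}$$

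### E.1 Optimism

Suppose that earlier estimates are optimistic and $\theta\le V_h^\star(s)$. An optimal action then has $\zeta_k\le-\Delta$, so its score is at most $\lambda$ by (8). It stays in $B$ with weight at least $1/e$, and $\bot$ is not drawn. Thus every update has $\theta>V_h^\star(s)\ge0$, and optimism follows by induction.

A decrease therefore has size $w\in[\Lambda/\hat N,H]$, with $\hat N$ taken at the start of the trial. This forces $\hat N\ge\Lambda/H\ge4\Gamma$, and so $N\ge\hat N/2$. Lemma B.2(a) gives $M_h\le4D_h/\Lambda$.

### E.2 Number of Trials

**Unlucky draws.** Every value estimate belongs to a fixed grid of at most $HK+2$ points. A *chain of length $M$* is a sequence of grid vectors that starts at the initial $V_{h+1}$ and lowers one coordinate at each of $M$ steps. There are at most $e^{\iota M/2}$ such chains.

Fix a chain and consider a draw at step $h$. There are at most $\iota$ thresholds $u\in\{\Delta/2,\Delta,2\Delta,\dots\}\cap[0,H]$. For each, let $\tau_u(a)$ be the first position in the chain at which the expected shortfall of $a$, computed with this trial's $\theta$, is at least $u$. Set $\tau_u(a)=\infty$ if there is none.

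Put $\varphi=1/(8\iota^2)$. Call the draw *unlucky* if it returns an action $a$ such that, for some $u$, the set $\{a':\tau_u(a')\le\tau_u(a)\}$ has draw probability less than $\varphi$.

For a fixed chain, a draw is unlucky with conditional probability at most $\iota\varphi=1/(8\iota)$. Hence $\exp\big(\#\text{unlucky}-\#\text{draws}/(4\iota)\big)$ is a supermartingale. Apply Markov's inequality with failure probability $e^{-\iota(M+1)}$ to every chain of length $M$. Except with probability $2e^{-\iota}$, the realized chain satisfies
$$\#\text{unlucky}\le\frac{\#\text{draws}}{4\iota}+\iota(M_{h+1}+1),\tag{9}$$
where the counts range over all states at step $h$.

**Progress from other draws.** Let $\mathcal W$ be the total weight of $B\cup\{\bot\}$. During a trial it is nonincreasing and lies in $[e^{-\iota},2A]$.

Consider a completed tenure with $n$ visits whose incumbent was drawn and was not unlucky. Let $\zeta$ be the incumbent's expected shortfall in the tenure's last episode. The counter error is at most $L/2$, so (8) and monotonicity give
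$$L/2\le n(\zeta-\Delta/2)_++\lambda.$$
Thus $\zeta\ge\Delta/2$ and $n\zeta\ge L/4$. Choose a threshold $u\in[\zeta/2,\zeta]$. Actions that held at least a $\varphi$ fraction of $\mathcal W$ at the draw now have expected shortfall at least $u$.

Suppose that the next tenure has at least $n/2$ visits. Each of these actions is either removed from $B$ or, by (8), reaches a score of at least
$$\frac xA\cdot\frac n2\cdot\frac{3u}4-\lambda\ge\frac{3xL}{64A}-\lambda\ge3\iota\lambda.$$
Their remaining weight is at most $Ae^{-3\iota}\le\varphi\mathcal W/2$. Over the two tenures, $\mathcal W$ is therefore multiplied by at most $1-\varphi/2$.

**Counting.** Call a trial *exhausted* if it completes $J+1$ tenures. Split its last $J$ tenures into $64\iota^3$ blocks of length $\iota$. Tenure lengths lie in $[1,K]$, so each block contains two consecutive tenures of which the second is at least half as long as the first.

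A block without an unlucky draw thus shrinks $\mathcal W$ by the factor above. This can happen at most $4\iota/\varphi=32\iota^3$ times. Every exhausted trial therefore contains at least $32\iota^3$ unlucky draws.

Let $I$ be the number of exhausted trials at step $h$, and $I'$ the number of other trials. By (9),
$$32\iota^3I\le16\iota^3(I+I')+\iota(M_{h+1}+1),$$
so $I\le I'+M_{h+1}+1$. A doubling of $\hat N$ multiplies $N+\Gamma$ by at least $6/5$, so $I'\le M_h+CS\iota$. It follows that
$$I+I'\lesssim S\iota+(D_h+D_{h+1})/\Lambda.\tag{10}$$

### E.3 Regret

In each tenure, the total of $z-\Delta$ over the visits that are not probes is at most $2L$. For the probes there are two cases.

- If $T\ge A_\delta/\varepsilon$, the definition of $g$ gives $A\le g$ and $xA_\delta/\varepsilon\le g$. Also $L\ge144H\rho\iota^2g$. The removal rule then bounds the total shortfall of one trial's probes by $A(\lambda+2\Gamma'+H)\le4L$.
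- If $T<A_\delta/\varepsilon$, then $xT\le g$. The expected total shortfall of all probes at step $h$ is at most $HxK\le HSg$.

At the $(N+1)$-st visit to a pair, $w\le\Delta+2\Lambda/(N+1)$ and
$$V_h^k(s)-r-V^k_{h+1}(s')\le z+\Delta+w.$$
Summed over episodes, the left side has expectation $\mathbb E[D_h+G_h-D_{h+1}]$. Using $\Delta K=Sg$, (10) and $\Lambda=CHJL$, we obtain
$$\mathbb E[D_h+G_h-D_{h+1}]\le CS\Lambda\iota+\frac{\mathbb E[D_h+D_{h+1}]}{2H}.$$
Since $L=\tilde O(H^2g)$, Lemma B.2(b) gives $\mathrm{Regret}(K)=\tilde O(HS\Lambda)=\tilde O(H^4\Phi)$. ∎

## F Proof of the Lower Bound (Theorem 4.4)

Let the first action $a$ in initial state $s$ lead with probability $\mu_{s,a}$ to a state that pays $1$ at every remaining step. Otherwise the episode pays nothing. The regret is $H-1$ times that of a contextual bandit.

A user is now a pair $(s,y)$ with $y\in\{0,1\}^A$. The algorithm sees $y_a$ only for the first action $a$ that it gives her. Put $T=K/S$.

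### F.1 The First Two Terms

The construction in [2, Theorem 5.1] gives a prior on Bernoulli bandits with Bayes regret $\Omega(\min\{n,\sqrt{An}\})$ over $n$ rounds. Present the contexts cyclically, with independent copies of this prior. This gives regret $\Omega(\min\{K,\sqrt{SAK}\})$.

Next, let each context have one arm of mean $1$, chosen uniformly from the first two, and let all other means be $0$. Switching this choice changes $i-1$ of the users who precede the $i$-th user of that context. By JDP, the law of her action changes by at most $3\varepsilon(i-1)$ in total variation. She therefore receives a wrong arm with probability at least $1/4$ whenever $i\le1+1/(6\varepsilon)$. This gives regret $\Omega(\min\{K,S/\varepsilon\})$.

### F.2 The Third Term

We may assume $T\ge16A$, since otherwise the regret is already $\Omega(K)$. Draw the contexts uniformly and the responses independently. Let $N_{s,a}$ count the pulls of $(s,a)$. For an integer $n\ge1$, put $f_{s,a}=\min\{N_{s,a}/n,1\}$.

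**Lemma F.1.** *For every $\mu$,*
$$\sum_{s,a}\Big|\frac{\partial\,\mathbb E_\mu f_{s,a}}{\partial\mu_{s,a}}\Big|\le\frac{8K\varepsilon A}{A_\delta}+SA.$$

*Proof.* Fix the context of user $k$ and all the other users. Only one of her responses is observed, so the law of the others' actions has the form $\mathbb P_y=\mathbb P_{\mathbf 0}+\sum_ay_a\nu_a$ for signed measures $\nu_a$. We claim that
$$\sum_a\|\nu_a\|_1\le8\varepsilon A/A_\delta.\tag{11}$$

If $\delta=0$, every outcome $o$ satisfies
$$\sum_a|\nu_a(o)|=\max_y\mathbb P_y(o)-\min_y\mathbb P_y(o)\le(e^\varepsilon-1)\mathbb P_{\mathbf 0}(o).$$
Summing over $o$ proves (11).

If $\delta>0$, take $y$ uniform and put $\chi=\sum_a(2y_a-1)\operatorname{sign}\nu_a(o)$. For $o\sim\mathbb P_y$, its mean is $\frac12\sum_a\|\nu_a\|_1$. For an independent $o\sim\mathbb P_{\mathbf 0}$, it has mean zero and $\mathbb E|\chi|\le\sqrt A$. Applying JDP to the positive and negative parts of $\chi$ gives
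$$\tfrac12\sum_a\|\nu_a\|_1\le(e^\varepsilon-1)\sqrt A+2\delta A\le4\varepsilon\sqrt A.$$
This proves (11) in both cases.

The derivative in the lemma equals
$$\frac1S\sum_k\Big(\mathbb E[f_{s,a}\mid s_k=s,y_{k,a}=1]-\mathbb E[f_{s,a}\mid s_k=s,y_{k,a}=0]\Big).$$
In the $k$-th term, omit user $k$'s own pull from $f_{s,a}$. By (11), the resulting terms total at most $8K\varepsilon A/A_\delta$ in absolute value.

The omitted part lies in $[0,1/n]$. It vanishes unless user $k$ makes one of the first $n$ pulls of $(s,a)$, an event that does not depend on her responses. It therefore contributes at most $1$ for each $(s,a)$. ∎

**The prior.** Put $\kappa=16T\varepsilon/A_\delta+2$, $d=1/(16\kappa)$ and $\gamma=1/(8\sqrt n)$. In each context, arm $1$ has mean $1/2$, and the other means are independent and uniform on $[1/2-d,1/2]$. Independently, each context is *planted* with probability $1/2$. In that case a uniformly chosen arm $a\ge2$ has its mean replaced by $1/2+\gamma$.

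Let $F(u)$ be the average over $s$ and $a\ge2$ of
$$\mathbb E[f_{s,a}\mid s\text{ is not planted},\ \mu_{s,a}=u].$$
By Lemma F.1, the average absolute derivative over these pairs is at most $\kappa$. Conditioning on $s$ not being planted costs a factor $2$, so $\int|F'(u)|\,du\le2d\kappa=1/8$.

**Case 1: $F(1/2)\ge1/4$.** Then $F\ge1/8$ throughout its domain. Since $N_{s,a}\ge nf_{s,a}$, the contexts that are not planted incur Bayes regret at least $S(A-1)dn/32$.

**Case 2: $F(1/2)<1/4$.** The statistic $f_{s,a}$ is determined by the run stopped at the $n$-th pull of $(s,a)$. By Pinsker's inequality, raising $\mu_{s,a}$ from $1/2$ to $1/2+\gamma$ changes its expectation by at most $\sqrt{2n\gamma^2}<1/4$. On average over contexts, a planted arm is thus pulled fewer than $n$ times with probability at least $1/2$.

By Chebyshev's inequality, a context occurs fewer than $T/2$ times with probability at most $1/4$. If $n\le T/4$, the Bayes regret is therefore at least $S\gamma T/32$.

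**Choice of $n$.** Take $n=\lceil(T/(Ad))^{2/3}\rceil$. If $n\le T/4$, both cases give regret $\Omega(S(AdT^2)^{1/3})$. If $n>T/4$, then $(AdT^2)^{1/3}\lesssim\sqrt T$, and Section F.1 gives the same bound.

Finally, $dT\gtrsim\min\{T,A_\delta/\varepsilon\}$, so this bound is the third term of $\Phi$ up to a constant. Taking the largest of the three bounds and multiplying by $H-1$ completes the proof. ∎
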